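# Provably Transformers Entangle Orthogonal Concepts: A Two-Thirds Law for Multi-Concept In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of in-context learning (ICL) often encode concepts as orthogonal directions and explain out-of-distribution (OOD) generalization by an attention layer that handles each concept separately. We ask whether training preserves this separation in the polysemous word model of Bu et al. (2024). It does not. For a transformer with softmax attention, a ReLU MLP and the regularized cross-entropy loss, every global minimizer maps distinct concepts to query vectors whose cosine tends to **2/3** as the effective weight decay on attention vanishes. The constant is independent of the number of concepts and of the dictionary, and arbitrarily rare polysemy produces it. Gradient flow reaches the same geometry, and beyond an explicit context length it merges all concepts into one direction. With the MLP frozen, SGD first learns separated concepts and later entangles them for good. Its error on a simple OOD task then rises from 0 to 1/4.

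## 1 Introduction

Language models appear to store unrelated concepts along nearly orthogonal directions [3, 4]. Bu et al. [1] connected this geometry to ICL. In their model a word is a sum of senses, and the words of a prompt share one concept. Their analysis treats the expected query and key matrices as diagonal in the concept basis [1, Lemma 1]. From this form they derive generalization to prompts with many more senses per word [1, Proposition 1].

Orthogonal inputs, however, need not have orthogonal queries and keys. A prompt that involves one concept says nothing about the angle between two concepts. Weight decay is also indifferent to that angle. The angle is therefore left to the rare polysemous prompts.

> **Essential Question.** When words are occasionally polysemous, at what angle does trained attention place two orthogonal concepts?

Our contributions are as follows.

1. We determine the angle at every global minimizer of the full objective, with queries, keys and MLP all trained. Its cosine tends to 2/3 (Theorem 1).
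2. We locate the limit of gradient flow for every context length $L$. With effective weight decay $\varepsilon$, the query–key matrix collapses to rank one at $L\asymp\varepsilon^{-1/4}$ (Theorem 2).
3. We show that the diagonal solution is a plateau of SGD with a frozen MLP (Theorem 3). We compute the exact OOD error on the plateau, after it, and at the global minimizers (Proposition 1).

## 2 Related Work

**Concept Geometry and ICL.** Topic structure and orthogonal concept representations are derived in [3, 4]. The OOD behavior of trained attention on structured prompts is studied in [1, 2, 5, 6]. Our model is that of [1], the closest work. Non-orthogonal features are commonly attributed to a shortage of dimensions [7], whereas our dimension is unrestricted.

**Implicit Bias of Factorized Attention.** Weight decay on two factors acts as a nuclear norm penalty on their product [8] and lowers the rank of attention [9]. This bias can also link associations that never co-occur in training [11]. Tarzanagh et al. [10] relate attention to a nuclear-norm problem of separating tokens by a margin, and we borrow that viewpoint. Their characterization concerns fixed separable data. Our distribution is not separable, since a prompt can have two shared concepts with opposite labels. Moreover, the prompts that set the angle have vanishing probability, and the MLP is trained. To our knowledge, the constant 2/3 and the context-length threshold are new.

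**Transience of ICL.** ICL can fade when a memorizing solution takes over [12, 13]. In our setting the model continues to predict from its context. What it loses is the ability to tell concepts apart.

## 3 Problem Setup

**Notations.** We write $\sigma$ for the ReLU and $\ell(z)=\log(1+e^{-z})$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

### 3.1 Data Distribution

**Definition 1 (Polysemous words [1]).** There are $n=K_1\ge2$ relevant concepts with senses $\mu_k^\pm=a_k\pm b_k$, and $K_2$ irrelevant senses $\nu_1,\dots,\nu_{K_2}$. The vectors $a_k,b_k,\nu_i$ are mutually orthogonal. All senses have the same norm, and $\cos(\mu_k^+,\mu_k^-)=\kappa_x\in(0,1)$.

The sense $\mu_k^\pm$ has label $q_k^\pm$, and irrelevant senses have label $0$. The $q_k^\pm$ have equal norms and are orthogonal across concepts, with $\cos(q_k^+,q_k^-)=\kappa\in(0,1)$. A word is the sum of its senses, and its label is the sum of their labels. Each receives isotropic Gaussian noise of variance $\sigma_\xi^2$.

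**Definition 2 (Prompts [1]).** Draw a co-concept $k\in[n]$, a target sign $y$, and signs $\iota_1,\dots,\iota_L$ uniformly and independently. The query $x_q$ has the sense $\mu_k^y$. Demonstration $(x_l,\mathbf y_l)$ has the sense $\mu_k^{\iota_ly}$ and is *matching* if $\iota_l=1$. Every word also carries each sense outside concept $k$ independently with probability $p$. We call these senses *extra*.

The choice in [1] is $p=1/(2K_1+K_2)$.

### 3.2 Transformer Model

Let $W_Q,W_K$ be square and put $W=W_K^\top W_Q$. The prediction is $f(\sum_l\alpha_l\mathbf y_l)$, where

$$\alpha=\operatorname{softmax}\big((x_l^\top Wx_q)_{l\le L}\big),\qquad f(v)=\frac1m\sum_{i=1}^m r_i\,\sigma(o_i\cdot v).$$

The signs $r_i$ are fixed, half of them positive. The parameters are $\Psi=(W_Q,W_K,O)$ with $O=(o_i)$.

**Training Setting.** The objective of [1] is the expected cross-entropy with weight decay $\lambda$. Rescaling so that $\|b_k\|=\|q_k^\pm\|=1$ turns it into

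$$J(\Psi)=\mathbb E\,\ell(yf)+\varepsilon\mathcal N+\frac{\tau}{2m}\sum_i\|o_i\|^2,\qquad \mathcal N=\tfrac12\big(\|W_Q\|_F^2+\|W_K\|_F^2\big).$$

In the original units, $\varepsilon=\lambda/\|b_k\|^2$ and $\tau=\lambda m/\|q_k^\pm\|^2$. Small $\varepsilon$ thus corresponds to strong word features. We put $\Lambda=\log(1/\varepsilon)$.

For $R>0$, let $O(R)$ be the MLP with rows

$$o_i=\frac{2R}{1-\kappa^2}\sum_k\big(q_k^{r_i}-\kappa q_k^{-r_i}\big).$$

It is linear on the cone generated by the labels and satisfies $f(q_k^\pm)=\pm R$. Appendix C shows that the optimal MLP approaches this form.

**Initialization Setting.** As in [1], $W_Q=W_K=\sigma_0I$, and we take $0<\sigma_0\le1$. The MLP is treated in one of two ways.

- *Frozen:* $O=O(R)$ for a fixed $R>0$.
- *Joint:* $O$ is trained from $o_i=\sigma_1\sum_kq_k^{r_i}$, where $\sigma_0$ is fixed and $\sigma_1>0$ is a small enough constant.

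The joint gradient flow is a subgradient inclusion, with any fixed ratio of learning rates between the layers. We consider the solutions that retain the symmetries of the initial point (Appendix D).

**Testing Setting.** For $0\le D<n$, the noiseless distribution $\mathcal T_D$ has a fixed number of demonstrations. They have no extra senses, and both labels occur among them. The query has $D$ extra senses from distinct relevant concepts, with independent uniform signs.

## 4 Theoretical Results

**Condition 1.** The quantities $n,m,\kappa_x,\kappa,\tau$ are fixed, $pK_2\le1$, and $\varepsilon$ is sufficiently small. Unless stated otherwise, $\sigma_\xi=0$.

Constants, including the threshold on $\varepsilon$, depend only on quantities declared fixed. They never depend on $p$, $K_2$ or the dimensions. We measure the interaction of key concept $j$ with query sense $\mu_k^y$ by

$$w_{jk}^y=y\,b_j^\top W\mu_k^y .$$

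A diagonal solution has $w_{jk}^y=0$ for $j\ne k$.

Exchanging the two senses of one concept in all demonstrations preserves the prompt distribution. Composing $W_K$ and $O$ with the corresponding reflections therefore preserves $J$. We call this a *sign change*. It does not affect $W_Q$.

**Theorem 1 (Two-Thirds Law).** *Under Condition 1 there is $L_0$ with the following property. Fix $L\ge L_0$ and $C_0>0$, and let $0<p\le\varepsilon^{2/3}$. After sign changes, every $\Psi$ with $J(\Psi)\le\inf J+C_0p\varepsilon^{1/3}$ satisfies*

$$w_{kk}^y=\frac\Lambda2+O(1),\qquad w_{jk}^y=\frac\Lambda3+O(1)\qquad(j\ne k,\ y=\pm1).\tag{1}$$

*Moreover,*

$$\cos(W_Qb_j,W_Qb_k)=\frac23+O(\Lambda^{-1/2})\qquad(j\neq k).$$

*The same holds for every global minimizer when $\sigma_\xi>0$ is small enough in terms of the other parameters. With a frozen MLP, the noiseless statement holds for every fixed $L\ge2$, without sign changes.*

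Items 3 and 4 of Condition 1 in [1] imply $p=O(\varepsilon)$ at fixed width and label norm, which lies within our range. The theorem has no lower bound on $p$ other than $p>0$.

**Theorem 2 (Limit of Gradient Flow).** *Assume Condition 1, and let $L\ge2$ and $0<p\le(\varepsilon/L)^4$. In both the frozen and the joint setting, gradient flow on $J$ converges. Its limit has $W_Q=W_K$ and*

$$W=\beta\sum_kb_kb_k^\top+w\sum_{j\ne k}b_jb_k^\top,\qquad \beta=\frac\Lambda2+O(1),\qquad w=\min\Big\{\beta,\ \frac13\log\frac{L^2}{\varepsilon}\Big\}+O(1).$$

*The rank of $W$ is $n$ if $L\le c\varepsilon^{-1/4}$, and exactly one if $L\ge C\varepsilon^{-1/4}$. All constants are independent of $L$. If instead $p=0$, the cross-concept entries vanish at all times.*

For $L\asymp\varepsilon^{-a}$, the cosine $w/\beta$ therefore tends to $\min\{1,(2+4a)/3\}$. The learned geometry is discontinuous at $p=0$.

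**Theorem 3 (Separation Is Transient under SGD).** *Assume Condition 1 and the frozen setting. Fix $L\ge2$, and let $0<p\le(\varepsilon/L)^4$ and $\sigma_0\in[p,1]$. Run SGD with any batch size and the schedule $\eta_T=2/(\varepsilon(\gamma+T))$ of [1]. Put $t(T)=\frac2\varepsilon\log(1+T/\gamma)$. There is a finite $t_*$, independent of $\gamma$, such that with probability tending to one as $\gamma\to\infty$:*

1. *whenever $C\varepsilon^{-1}\log(1/p)\le t(T)\le1/(p\Lambda)$, we have $w_{kk}^y=\Lambda/2+O(1)$ and $w_{jk}^y=O(1)$ for $j\ne k$;*
2. *whenever $t(T)\ge t_*$, the law (1) holds.*

**Proposition 1 (Out-of-Distribution Error).** *In phase 1 of Theorem 3, the 0-1 error on $\mathcal T_D$ is zero for every $D<n$. In phase 2, and for every model covered by Theorem 1, it equals*

$$\mathbb P(S_D\le-2),$$

*where $S_D$ is a sum of $D$ independent uniform signs. This is $0$ for $D\le1$ and $1/4$ for $D=2$, and it tends to $1/2$ as $D$ grows.*

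**Remark 1 (Comparison with Related Work).** The shift $\mathcal T_D$ changes only the law of the latent senses and meets the requirements listed in [1, Proposition 1]. In our regime, no minimizer has the diagonal form used there, and for $n\ge3$ the conclusion of that proposition fails at every minimizer. The diagonal form omits one effect: an extra sense enters both a demonstration and its label, so its contribution to the gradient does not average out.

**Remark 2.** Separate training of queries and keys is essential. Suppose $W$ is trained directly with penalty $\frac\varepsilon2\|W\|_F^2$ and a frozen MLP. Only polysemous prompts contribute to the cross-concept gradient, so stationarity gives $b_j^\top Wb_k=O(pL/\varepsilon)$ for $j\ne k$.

## 5 Proof Idea

### 5.1 Angles Cost Nothing

Take $W_Qb_k=W_Kb_k=\sqrt\beta\,e_k$ with unit vectors $e_k$. The penalty is $n\varepsilon\beta$, and prompts without extra senses have excess loss of order $e^{-2\beta}$. Neither quantity involves the angles between the $e_k$. Balancing the two gives $\beta\approx\Lambda/2$.

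### 5.2 Two Rare Prompts Set the Angle

Put $w=\beta\,e_j\cdot e_k$. An extra sense in a *demonstration* shifts its score by $\pm w$ and shifts its label's vote in the same direction. A positive $w$ is useful here, and the excess loss is of order $pe^{-w}$. An opposing extra sense in the *query* reduces the score gap from $2\beta$ to $2(\beta-w)$. The angle therefore minimizes a quantity of order

$$p\,\big(e^{-w}+e^{-2(\beta-w)}\big).$$

The factor $p$ plays no role in this minimization, and $w=2(\beta-w)$ gives $w/\beta=2/3$.

### 5.3 From the Calculation to the Theorems

These terms can be far smaller than the error of any approximation to the main loss. Appendix C therefore rotates the concepts of a given near-minimizer while preserving its within-concept scores exactly. Appendix D reduces the flow to two eigenvalues and determines the sign of the cross-concept gradient uniformly in $L$. Appendix E shows that SGD enters the sublevel set of Theorem 1 and stays there.

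## 6 Conclusion

In the multi-concept model, the angle between learned concepts is set by rare prompts, however rare they are. The resulting attention tolerates one misleading sense in a query and fails at two. Longer contexts increase the overlap until the concepts merge.

## References

[1] D. Bu, W. Huang, A. Han, A. Nitanda, T. Suzuki, Q. Zhang, H.-S. Wong. Provably transformers harness multi-concept word semantics for efficient in-context learning. NeurIPS, 2024. arXiv:2411.02199.

[2] D. Bu et al. Provable in-context vector arithmetic via retrieving task concepts. ICML, 2025.

[3] Y. Li, Y. Li, A. Risteski. How do transformers learn topic structure: Towards a mechanistic understanding. ICML, 2023.

[4] Y. Jiang et al. On the origins of linear representations in large language models. arXiv:2403.03867.

[5] H. Li et al. How do nonlinear transformers learn and generalize in in-context learning? ICML, 2024.

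[6] J. Deng, D. Sow, S. Lin, Y. Liang. Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448.

[7] N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.

[8] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NeurIPS, 2004.

[9] S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces low-rank attention layers. NeurIPS, 2024.

[10] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.

[11] Y. Huang et al. Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887.

[12] A. Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS, 2023.

[13] F. Cagnetta, C. L. Christensen. In-context learning before specialisation: Theory of learning in a solvable topic model. arXiv:2610.21901.

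[14] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. SIAM J. Optim., 2007.

[15] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.

[16] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program., 2023.

[17] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

## A Limitation

The results are asymptotic in $\varepsilon$ and assume rare polysemy. Theorem 1 covers the full model, but the dynamical results assume no noise and a frozen or symmetrically initialized MLP. We do not analyze joint SGD from a Gaussian MLP initialization. We also give no upper bound on $t_*$. Under the decaying schedule, the plateau in Theorem 3 lasts a number of iterations at least exponential in $\varepsilon/(p\Lambda)$.

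## B Preliminary Lemmas

Call a prompt *clean*, *single* or *multiple* if it has zero, one or more extra relevant senses. The last two types have probabilities $O(pL)$ and $O(p^2L^2)$. Let $N$ count the matching demonstrations, and call the prompt *mixed* if $0<N<L$. Write $\bar x$ for the sum of all extra senses of a word $x$.

**Lemma 1.** *The following bounds are uniform in $L\ge2$.*

*(a) For every vector $z$, $\mathbb E[(z\cdot\bar x)^2\mid k]\le Cp\|z\|^2$.*

*(b) $\mathbb E[(L/N)^2;\,N\ge1]\le C$. The same holds for $N\sim\mathrm{Bin}(L-1,\frac12)$.*

*(c) Suppose the scores are $\iota_lu$ with $u\ge0$, and let $\theta$ be the attention on non-matching demonstrations. Then*

$$\theta(1-\theta)\ge e^{-2u}\frac{N(L-N)}{L^2},\qquad \theta\le e^{-2u}\frac LN,\qquad \mathbb E\,\theta(1-\theta)\asymp e^{-2u}.$$

*Proof.* For (a), the covariance of $\bar x$ has norm at most $Cp$, and its mean has squared norm at most $Cp^2(2n+K_2)\le Cp$. For (b), combine $N^{-2}\le\frac6{(N+1)(N+2)}$ with $\mathbb E\frac1{(N+1)(N+2)}\le\frac4{(L+1)(L+2)}$. Part (c) follows from (b), from $\mathbb E N(L-N)=L(L-1)/4$, and from

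$$\theta=\frac{(L-N)e^{-u}}{Ne^u+(L-N)e^{-u}}.\qquad\square$$

The *vote* $V_l$ of a demonstration is its number of relevant senses of sign $y$ minus its number of sign $-y$. For the MLP $O(R)$ we have $yf=R\sum_l\alpha_lV_l$. The *missed mass* $\vartheta$ of a prompt is the attention on demonstrations whose vote is not maximal.

**Lemma 2.** *Fix $L$. Suppose that (1) holds, that $W_K$ vanishes on $\operatorname{span}(b_k)^\perp$, and that $W_Q$ vanishes on the irrelevant senses. Then $\vartheta=O(\varepsilon)$ on clean prompts and $\vartheta=O(\varepsilon^{1/3})$ on single prompts.*

*Proof.* On a clean prompt the score gap is $\Lambda+O(1)$. An extra sense in the query leaves a gap of at least $2(\Lambda/2-\Lambda/3)-O(1)=\Lambda/3-O(1)$.

Suppose instead that a demonstration has an extra sense of sign $sy$, and write $s=0$ for the other demonstrations. Up to $O(1)$, the scores are as follows.

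| $(\iota,s)$ | $(+,+)$ | $(+,0)$ | $(+,-)$ | $(-,+)$ | $(-,0)$ | $(-,-)$ |
|---|---|---|---|---|---|---|
| vote | 2 | 1 | 0 | 0 | −1 | −2 |
| score in units of $\Lambda/6$ | 5 | 3 | 1 | −1 | −3 | −5 |

A larger vote always leads in score by at least $\Lambda/3-O(1)$. $\square$

Fix unit vectors $e_1,\dots,e_n$ with pairwise inner products $2/3$. The *reference attention* is $W_Q=W_K=\sqrt{\Lambda/2}\sum_ke_kb_k^\top$. It satisfies Lemma 2 and has $\mathcal N=n\Lambda/2$.

## C Geometry of the Minimizers

We prove Theorem 1. Put $\Delta=p\varepsilon^{1/3}$, so that $p^2\le\Delta\le\varepsilon$. Let $J(\Psi)\le\inf J+C_0\Delta$. Constants may depend on $L$ once $L_0$ has been chosen.

### C.1 Locating the MLP

Let $I_k$ be the segment from $q_k^-$ to $q_k^+$. On a clean prompt the attention output lies in $I_k$. Hence $J\ge(1-O(pL))H(O)$, where

$$H(O)=\frac1{2n}\sum_k\Big[\ell\big(\max_{I_k}f\big)+\ell\big(-\min_{I_k}f\big)\Big]+\frac\tau{2m}\sum_i\|o_i\|^2 .$$

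We first find the minimizers of $H$. Components of $o_i$ outside the label span only add to the penalty. Let $o_{ik}$ be the projection of $o_i$ onto $\operatorname{span}(q_k^\pm)$, and put $\rho_k^2=\frac1m\sum_i\|o_{ik}\|^2$. For $v,v'\in I_k$,

$$\sigma(o\cdot v)-\sigma(o\cdot v')\le\sigma\big(o\cdot(v-\kappa v')\big)\le\sqrt{1-\kappa^2}\,\|o\|.$$

The last step holds because $\|v-\kappa v'\|^2$ is strictly convex in each argument, so it is maximized at endpoints. For $o\neq0$, equality forces $\{v,v'\}=\{q_k^+,q_k^-\}$ and makes $o$ a positive multiple of $v-\kappa v'$. The Cauchy–Schwarz and Jensen inequalities now give

$$H(O)\ge\sum_k\Big[\frac1n\,\ell\big(\tfrac12\sqrt{1-\kappa^2}\,\rho_k\big)+\frac\tau2\rho_k^2\Big].$$

Each summand has the same unique positive minimizer. By the equality conditions, the minimizers of $H$ are one MLP $O(R_\infty)$ and its sign changes.

The reference attention with $O(R_\infty)$ has $J\le\min H+R_\infty2^{-L}+o(1)$ as $\varepsilon\to0$. The function $H$ is continuous and coercive. So, given $\delta>0$, taking $L_0$ large and then $\varepsilon$ small puts $O$ within $\delta$ of $O(R_\infty)$ after sign changes.

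Choose $\delta$ to be a small constant. Then $r_io_i\cdot(q_k^+-q_k^-)\ge R_\infty$ for all $i$. At each point of $I_k$, all neurons of at least one sign are active. Therefore

$$f\text{ increases along }I_k\text{ with slope between }c\text{ and }C.\tag{2}$$

We next sharpen the estimate on $O$. Define

$$\varphi(x)=(1-2^{-L})\ell(x)+2^{-L}\ell(-x),\qquad X_k=\frac1{2m}\sum_io_i\cdot(q_k^{r_i}-\kappa q_k^{-r_i}).$$

Since $o_i\cdot q_k^{r_i}>0$ and $\sigma(x)\ge\kappa x$, we have $\frac12(f(q_k^+)-f(q_k^-))\le X_k$. The function $\varphi$ is convex, and it decreases on $(-\infty,X_k]$ when $L_0$ is large.

By (2), the best output on a clean prompt with $N\ge1$ is $q_k^y$. If $N=0$, the output is $q_k^{-y}$. Averaging over $y$ gives

$$J(\Psi)\ge\widetilde H(O)-Cp,\qquad \widetilde H(O)=\frac1n\sum_k\varphi(X_k)+\frac\tau{2m}\sum_i\|o_i\|^2 .$$

The function $\widetilde H$ is strongly convex. By symmetry and stationarity its minimizer is $O(R)$ for some $R=R_L$, and $R>0$ because $\varphi'(0)<0$. The reference attention with $O(R)$ has $J=\min\widetilde H+O(p+\varepsilon\Lambda)$. Strong convexity and $p\le\varepsilon^{2/3}$ yield

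$$\|O-O(R)\|_F\le C\varepsilon^{1/3}.\tag{3}$$

The rest of the proof uses only (2) and (3). Both are immediate in the frozen setting.

### C.2 Within-Concept Scores

Keep $O$ fixed. On single prompts, replacing it by $O(R)$ changes the expected loss by $O(\Delta)$, by (3). Multiple prompts contribute $O(p^2)$. Thus, for every choice of attention weights,

$$J=J_O+E_0+E_1+\varepsilon\mathcal N+O(\Delta),\tag{4}$$

where $J_O$ does not depend on attention. Here $E_0$ and $E_1$ are the expected excess losses, on clean and single prompts respectively, over attending only to maximal votes. We compute $E_0$ with $O$ and $E_1$ with $O(R)$.

By (2), the excess on a clean prompt is an increasing function of $\vartheta$ that vanishes at zero and has slope in $[c,C]$. Also $E_1\asymp\mathbb E[\vartheta;\text{single}]$.

Comparing with the reference attention and using Lemma 2, we obtain

$$E_0+E_1+\varepsilon\mathcal N\le\varepsilon n\Lambda/2+C\varepsilon.\tag{5}$$

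Since $pK_2\le1$, a prompt has no irrelevant sense with probability at least $c$. Therefore

$$E_0\ge c\sum_{k,y}\min\{1,e^{-2w_{kk}^y}\}.$$

In particular, (5) forces $w_{kk}^y>0$.

Let $\Pi$ project onto $\operatorname{span}(b_1,\dots,b_n)^\perp$. Then $\mathcal N=\frac12\sum_{k,y}w_{kk}^y+\frac12U$, where

$$U=\sum_k\|W_Kb_k-W_Qb_k\|^2+\|W_K\Pi\|_F^2+\|W_Q\Pi\|_F^2 .$$

Put $x_{ky}=w_{kk}^y-\Lambda/2$. Dividing (5) by $\varepsilon$ gives

$$\sum_{k,y}\big(ce^{-2x_{ky}}+\tfrac12x_{ky}\big)+\tfrac12U\le C.$$

Each summand is bounded below and tends to infinity as $|x_{ky}|\to\infty$. Hence $w_{kk}^y=\Lambda/2+O(1)$, $U=O(1)$ and $\mathcal N=O(\Lambda)$.

### C.3 Rotating the Concepts

Let $z_k$ be the projection of $W^\top b_k$ onto $\operatorname{span}(a_k,b_k)$. Then $y\,z_k\cdot\mu_k^y=w_{kk}^y$ for both signs $y$, so $\|z_k\|=\Lambda/2+O(1)$. Define

$$W_K'=\sum_k\|z_k\|^{1/2}e_kb_k^\top,\qquad W_Q'=\sum_k\|z_k\|^{-1/2}e_kz_k^\top .$$

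Primes will denote quantities computed with these matrices. The within-concept scores are unchanged. The cross-concept scores become

$$\tfrac23\big(\|z_j\|/\|z_k\|\big)^{1/2}w_{kk}^y=\Lambda/3+O(1).$$

Lemma 2 gives $E_1'=O(\Delta)$.

Let $\omega^2$ be the total squared Frobenius norm of $W_K$ and $W_Q$ on the span of the irrelevant senses. The vectors $z_k/\|z_k\|$ are orthonormal, and $\|z_k\|=W_Kb_k\cdot W_Qz_k/\|z_k\|$. The AM–GM inequality gives

$$\mathcal N'=\sum_k\|z_k\|\le\mathcal N-\omega^2/2 .$$

On a clean prompt, the old and new scores differ by a common constant plus

$$\zeta_l=\bar x_l^\top Wx_q+\iota_ly\,b_k^\top W\bar x_q .$$

Only irrelevant senses occur in $\bar x_l$ and $\bar x_q$ here. So Lemma 1(a) gives $\mathbb E[\max_l|\zeta_l|;\text{clean}]\le C\omega\sqrt{p\Lambda}$. Moreover $\vartheta\ge\vartheta'e^{-2\max_l|\zeta_l|}$ and $\vartheta'=O(\varepsilon)$, whence $\vartheta'-\vartheta\le C\varepsilon\max_l|\zeta_l|$. It follows that

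$$E_0'-E_0\le C\varepsilon\omega\sqrt{p\Lambda}\le\varepsilon\omega^2/2+C\varepsilon p\Lambda .$$

Consequently,

$$E_0'+\varepsilon\mathcal N'\le E_0+\varepsilon\mathcal N+C\Delta.\tag{6}$$

Together with (4) and near-minimality, this proves $E_1=O(\Delta)$.

### C.4 Cross-Concept Scores

Each specified single prompt without irrelevant senses has probability at least $cp$. Its missed mass is therefore $O(\varepsilon^{1/3})$. We apply this to three prompts.

First take co-concept $k$ and target $y$, with all demonstrations matching. Give one demonstration the extra sense $\mu_j^{y}$, or alternatively $\mu_j^{-y}$. Its vote is then the unique maximum, or the unique minimum. Hence

$$(\mu_j^{y})^\top W\mu_k^y\ge\Lambda/3-C,\qquad(\mu_j^{-y})^\top W\mu_k^y\le-\Lambda/3+C .$$

Subtracting gives $w_{jk}^y\ge\Lambda/3-C$.

Next take a mixed prompt with co-concept $j$ and target $-y$ whose query has the extra sense $\mu_k^y$. Its score gap satisfies

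$$2\big(w_{jj}^{-y}-w_{jk}^y\big)\ge\Lambda/3-C.$$

Hence $w_{jk}^y\le\Lambda/3+C$, which proves (1).

Since $U=O(1)$, we have $W_Qb_j\cdot W_Qb_k=\frac12\sum_yw_{jk}^y+O(\sqrt\Lambda)$ for all $j,k$. The formula for the cosine follows.

Finally, minimizers of the noisy objective have penalty at most $\log2$, so they lie in a bounded set. On that set the noisy objective converges uniformly to $J$ as $\sigma_\xi\to0$. For small $\sigma_\xi$, these minimizers therefore satisfy $J\le\inf J+C_0\Delta$. $\blacksquare$

## D Convergence of Gradient Flow

We prove Theorem 2. All constants in this section are independent of $L$.

We use one published fact [14, 15, 16]. If a locally Lipschitz function is definable in an o-minimal structure, then its bounded Clarke subgradient trajectories converge, and its derivative along them is $-\|\dot\Psi\|^2$ almost everywhere. This applies to $J$, which is coercive and is a finite expression in $\exp$, $\log$ and ReLU. Unequal learning rates amount to rescaling the coordinates.

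Every Clarke subgradient of $J$ is a backpropagation expression in which each ReLU at its kink receives a slope in $[0,1]$. Derivatives below refer to such expressions.

### D.1 Reduction by Symmetry

The objective and the initial point are invariant under three operations: permuting concepts, permuting neurons of equal sign, and exchanging all positive and negative senses and neurons. The operations act on $W_Q,W_K$ by conjugation. A symmetric solution exists, because the flow of $J$ restricted to the invariant subspace is one. In the frozen setting $J$ is smooth and the solution is unique.

Along a symmetric solution, $W_Q$ and $W_K$ commute with $\Pi$. On $\operatorname{span}(b_k)$ they are scalar on $\sum_kb_k$ and scalar on its orthogonal complement. Thus this block of $W$ has a diagonal entry $\beta$, an off-diagonal entry $w$, and eigenvalues

$$\beta_\parallel=\beta+(n-1)w,\qquad\beta_\perp=\beta-w.$$

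Let $G=-\partial_W\mathbb E\ell$, averaged over the symmetries. Let $g$ and $h$ be its diagonal and off-diagonal entries on the same block. The flow is $\dot W_Q=W_KG-\varepsilon W_Q$ and $\dot W_K=W_QG^\top-\varepsilon W_K$. The two factors therefore remain equal on the block, and

$$\dot\beta_\parallel=2\beta_\parallel\big(g+(n-1)h-\varepsilon\big),\qquad\dot\beta_\perp=2\beta_\perp(g-h-\varepsilon).\tag{7}$$

Both eigenvalues stay positive, so $|w|\le\beta$. Clean prompts do not contribute to $h$. If $p=0$, this gives $h=0$ and $w\equiv0$.

The MLP is described by $A=o_i\cdot q_k^{r_i}$ and $B=o_i\cdot q_k^{-r_i}$. Let $P$ and $M$ be the attention-weighted numbers of label senses of sign $y$ and $-y$. Then

$$yf=\tfrac12\big[\sigma(AP+BM)-\sigma(AM+BP)\big].\tag{8}$$

### D.2 The Other Directions Decay

Suppose $O$ is bounded by a constant. The derivatives of the loss in the scores then sum to zero, and their absolute values sum to at most $C$. In particular $|h|\le CpL$. Also $\Pi x_l=a_k+\Pi\bar x_l$, and the common term $a_k$ cancels. By Lemma 1(a), every matrix $X$ satisfies

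$$|\langle G,\Pi X\Pi\rangle|\le CL\sqrt p\,\|X\|.\tag{9}$$

Thus $\|\Pi G\Pi\|\le\varepsilon/2$. It follows that

$$\|W_Q\Pi\|+\|W_K\Pi\|\le Ce^{-\varepsilon t/2},\qquad\|\Pi\dot W\Pi\|\le C\varepsilon e^{-\varepsilon t}.$$

In the joint setting we must verify that $O$ stays bounded. Let $\widehat J$ be $J$ without the penalty on $W_Q\Pi$ and $W_K\Pi$.

Initially $yf=\frac12\sigma_1(1-\kappa)\sum_l\alpha_lV_l$. For scores $\iota_lu$ on clean prompts, the mean of $\sum_l\alpha_lV_l$ vanishes at $u=0$ and has derivative $4\mathbb E\theta(1-\theta)$. By Lemma 1(c) it is at least $c$ at $u=\sigma_0^2$. Extra senses change it by $O(L\sqrt p)$. For a small constant $\sigma_1$, we conclude that

$$\widehat J(0)\le\log2-c\sigma_1+C\sigma_1^2+C\varepsilon\le\log2-c'.$$

While $\widehat J\le1$, the MLP is bounded. The energy identity and (9) then give

$$\tfrac{d}{dt}\widehat J\le-\langle G,\Pi\dot W\Pi\rangle\le CL\sqrt p\,\varepsilon e^{-\varepsilon t}.$$

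Hence $\widehat J\le\log2-c$ at all times. By convexity of $\ell$, we get $\mathbb E[yf]\ge c$.

Expression (8) vanishes if $A=B$, so $A>B$ throughout. In that region it is at most $C\min\{\sigma(A),A-B\}$. Therefore $A\ge c$ and $A-B\ge c$.

### D.3 The Limit Point

Average the derivatives over $[0,t]$ and pass to a convergent subsequence as $t\to\infty$. The set of backpropagation expressions is convex and has a closed graph, so the result is such an expression at the limit point. In the joint setting its MLP component vanishes. Integrating (7) in logarithmic form gives

$$g+(n-1)h\le\varepsilon,\qquad g-h\le\varepsilon,\tag{10}$$

with equality in the first if $\beta_\parallel>0$, and in the second if $\beta_\perp>0$. In particular $g\le\varepsilon$. From now on we work at the limit, where $W_Q\Pi=W_K\Pi=0$.

Put $f_+=\partial_P(yf)$ and $f_-=-\partial_M(yf)$. We claim that

$$0\le f_\pm\le C,\qquad f_+\ge c\ \text{ if }P\ge M,\qquad f_-\ge c\ \text{ if }M\ge P.\tag{11}$$

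In the frozen setting $f_\pm=R$. In the joint setting, consider $B>0$ and $B\le0$ separately in (8). Both cases give $0\le f_\pm\le C$. They also give $f_+\ge c$ when the first ReLU is active, and $f_-\ge c$ when the second is. It thus suffices to prove $B>-A/2$.

On a clean prompt,

$$-\partial_\beta\ell=2|\ell'|\,(f_++f_-)\,\theta(1-\theta).\tag{12}$$

The clean prompts with $N=0$ and $N=L$ cancel in $\mathbb E[yf]\ge c$. Hence, with probability at least $c$, the prompt is clean and mixed with $yf>0$. On this event $f_+\ge c$.

By Lemma 1(b), $\mathbb E[L^2/(N(L-N));\text{mixed}]\le C$. The Cauchy–Schwarz inequality and Lemma 1(c) now give $g\ge ce^{-2\beta}-CpL$. Therefore $e^{-2\beta}\le C\varepsilon$, and the attention output is at mean distance $O(\varepsilon)$ from $\{q_k^+,q_k^-\}$.

If $B\le-A/2$, a positive neuron is inactive near every $q_k^-$. Stationarity then puts it within $O(\varepsilon)$ of $\operatorname{span}(q_1^+,\dots,q_n^+)$. This gives $B=\kappa A+O(\varepsilon)>0$, a contradiction. So (11) holds.

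By (11), (12) and Lemma 1(c), $g$ is of order $e^{-2\beta}$ up to an error $O(pL)$. Since $g\le\varepsilon$, we have $\beta>0$. One inequality in (10) is therefore an equality, and

$$g=\varepsilon+O(pL),\qquad\beta=\Lambda/2+O(1).\tag{13}$$

### D.4 The Cross-Concept Gradient

Let $\Gamma$ be the sum of $\mathbb E[-\partial_w\ell]$ over the $L+1$ positions and the two signs of one extra relevant sense. Then

$$h=p'\,\Gamma+O(p^2L^2),\qquad p'\asymp p .$$

*Extra sense in the query.* If its sign is $sy$, the scores are $\iota_l(\beta+sw)$. By (11), (12) and Lemma 1(c), the two signs contribute a positive term of order $e^{-2\beta-2w}$ and a negative term of order $e^{-2\beta+2w}$.

*Extra sense in a demonstration.* Let that demonstration have type $(\iota,s)$ and attention weight $\alpha$. Among the other $L-1$ demonstrations, let $N'$ match, and let $\theta'$ be the share of their attention on the non-matching ones. Then

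$$\frac\alpha{1-\alpha}=\frac{e^{\iota\beta+sw}}{N'e^\beta+(L-1-N')e^{-\beta}},\qquad-\partial_w\ell=|\ell'|\,\alpha(1-\alpha)\,\Xi .$$

Here $|\ell'|\asymp1$, and $\Xi$ is given below.

| $(\iota,s)$ | $\Xi$ |
|---|---|
| $(+,+)$ | $f_+(1+\theta')+f_-\theta'$ |
| $(-,-)$ | $f_+(1-\theta')+f_-(2-\theta')$ |
| $(+,-)$ | $f_-(1-\theta')-f_+\theta'$ |
| $(-,+)$ | $f_+\theta'-f_-(1-\theta')$ |

For type $(+,+)$, the event $N'\ge(L-1)/2$ has probability at least $1/2$. On it $P\ge M$, so $\Xi\ge c$, and $\alpha/(1-\alpha)\asymp e^w/L$. Summed over positions, this type contributes at least $c\min\{e^w,L^2e^{-w}\}$.

Negative terms arise in only three cases.

- For type $(+,-)$ with $N'\ge1$, their size is at most $C\alpha\theta'\le CLe^{-2\beta-w}/N'^2$.
- For type $(+,-)$ with $N'=0$, their size is at most $C(1-\alpha)\le CLe^{-2\beta+w}$. The event $N'=0$ has probability $2^{1-L}$.
- For type $(-,+)$ with $N'\ge1$, their size is at most $C\alpha\le Ce^{-2\beta+w}/N'$.

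By Lemma 1(b), their total over positions is $O(e^{-2\beta+|w|})$. Thus

$$\Gamma\ge c\min\{e^w,L^2e^{-w}\}+ce^{-2\beta-2w}-Ce^{-2\beta+2w}-Ce^{-2\beta+|w|}.\tag{14}$$

For $0\le w\le\beta$, every case with $\Xi>0$ has $\alpha(1-\alpha)\le Le^{-w}$. Indeed, $1-\alpha\le Le^{-w}$ for type $(+,+)$, and for type $(-,+)$ with $N'=0$. In the other such cases $\alpha\le e^{-w}$. Thus

$$\Gamma\le CL^2e^{-w}-ce^{-2\beta+2w}\qquad(w\ge0).\tag{15}$$

Put $w_0=\frac23(\beta+\log L)$, so that $e^{-2\beta+2w}=e^{3(w-w_0)}L^2e^{-w}$. Let $C_1$ be a large constant, and recall that $|w|\le\beta$.

- If $w\le0$, the positive terms in (14) sum to at least $ce^{-\beta+|w|/2}$ by AM–GM. The negative terms are smaller by a factor $O(e^{-\beta/2})$.
- If $0\le w\le w_0-C_1$, the negative terms in (14) are at most $C(e^{-\beta}+e^{-3C_1})$ times the first term.
- If $w\ge w_0+C_1$, the second term in (15) dominates the first.

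Hence $\Gamma\ge ce^{-\beta}$ for $w\le w_0-C_1$, and $\Gamma\le-ce^{-\beta}$ for $w\ge w_0+C_1$. Since $e^{-\beta}\asymp\sqrt\varepsilon$ and $pL^2\le\varepsilon^4$, the entry $h$ has the same signs.

By (10), $h<0$ forces $\beta_\parallel=0$ and thus $w<0$. This excludes $w\ge w_0+C_1$. Likewise, $h>0$ forces $\beta_\perp=0$, that is, $w=\beta$. So either $w>w_0-C_1$ or $w=\beta$. Altogether $w=\min\{\beta,w_0\}+O(1)$, and (13) gives the stated formula.

If $L\ge C\varepsilon^{-1/4}$, then $w_0-C_1\ge\beta$, so $w=\beta$ and the rank is one. If $L\le c\varepsilon^{-1/4}$, then $0<w<w_0+C_1<\beta$, so both eigenvalues are positive and the rank is $n$. $\blacksquare$

## E SGD and Out-of-Distribution Generalization

**Proof of Theorem 3.** Here $L$ is fixed and $J$ is smooth. Stochastic gradients are bounded and Lipschitz on compact sets, and $\sum_T\eta_T^2\to0$ as $\gamma\to\infty$. By Doob's and Grönwall's inequalities, the distance between $\Psi_T$ and the flow at time $t(T)$ tends to zero in probability, uniformly on bounded time intervals. This is the usual ODE method [17].

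*Phase 1.* It suffices to treat the flow. By (7) and $|h|\le Cp$, we have $|\log(\beta_\parallel/\beta_\perp)|\le Cpt$. So $|w|\le C\beta/\Lambda$ for $t\le1/(p\Lambda)$. Also

$$\tfrac d{dt}\log\beta=2(g-\varepsilon)+O(p).$$

By Lemma 1(a), the decaying block $\Pi W\Pi$ changes $g$ by $O(\sqrt p)=o(\varepsilon)$. Up to an error $o(\varepsilon)$, then, $g$ is of order $e^{-2\beta}$. Hence $\log\beta$ grows at rate at least $\varepsilon$ while $\beta<\Lambda/2-C$, and it decreases when $\beta>\Lambda/2+C$. Starting from $\sigma_0^2\in[p^2,1]$, the value $\beta$ enters this window by time $C\varepsilon^{-1}\log(1/p)$ and stays there.

*The limit of the flow is nearly optimal.* Let $\Phi(u)$ be the value of $E_0$ when all clean prompts have scores $\iota_lu$. It is an analytic function of $e^{-2u}$ with positive derivative at zero. Therefore $\Phi''\ge c\varepsilon$ on any window $|u-\Lambda/2|\le C$.

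Apply (4) and (6) to a global minimizer. We have $E_0'=\frac1{2n}\sum_{k,y}\Phi(w_{kk}^y)$ and $\mathcal N'\ge\frac12\sum_{k,y}w_{kk}^y$. Thus

$$\inf J\ge J_O+\min_{|u-\Lambda/2|\le C}\big(\Phi(u)+n\varepsilon u\big)-C\Delta .$$

By Theorem 2 and Lemma 2, the limit $\Psi_\infty$ of the flow satisfies

$$J(\Psi_\infty)=J_O+\Phi(\beta)+n\varepsilon\beta+O(\Delta).$$

By (13), $\Phi'(\beta)+n\varepsilon=O(p)$. Strong convexity now gives

$$J(\Psi_\infty)-\inf J\le Cp^2/\varepsilon+C\Delta\le C\Delta.$$

*Phase 2.* Choose $t_*$ such that the flow has $J\le J(\Psi_\infty)+\Delta$ at time $t_*$. With probability tending to one, SGD has $J\le J(\Psi_\infty)+2\Delta$ at the corresponding iteration.

Until SGD leaves the compact set $\{J\le\inf J+1\}$, Taylor's formula gives

$$J(\Psi_{T+1})\le J(\Psi_T)+\eta_TY_T+C'\eta_T^2 .$$

Here the $Y_T$ are martingale differences bounded by a number $C'$ that does not depend on $\gamma$. By Doob's inequality and $\sum_T\eta_T^2\to0$, the probability that the accumulated errors ever exceed $\Delta$ tends to zero. Outside this event, every later iterate satisfies $J\le\inf J+C\Delta$. The frozen case of Theorem 1 then gives (1). $\blacksquare$

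**Proof of Proposition 1.** The distribution $\mathcal T_D$ is invariant under sign changes, so we may apply them. Let the query's extra senses be $\mu_{j_i}^{s_iy}$ for $i\le D$. Up to a common constant, the scores are $\iota_lu$ with

$$u=w_{kk}^y+\sum_{i=1}^Ds_i\,w_{kj_i}^{s_iy}.$$

In phase 1, $u=\Lambda/2+O(1)$. Under (1), $u=\Lambda(\frac12+\frac13S_D)+O(1)$, and the coefficient of $\Lambda$ has absolute value at least $1/6$.

Both labels occur among the demonstrations. So the attention output is within $o(1)$ of $q_k^y$ when $u>0$, and within $o(1)$ of $q_k^{-y}$ when $u<0$. By (3), the prediction is wrong exactly when $u<0$. This never happens in phase 1. Under (1), it happens exactly when $S_D\le-2$. $\blacksquare$
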